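# The Exact Complexity of Model Checking for Layered Fragments of the Interval Temporal Logic HS with Regular Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model checking (MC) for Halpern and Shoham's interval temporal logic HS under the state-based semantics, with regular expressions as atomic formulas. Bozzelli, Molinari, Montanari and Peron proved that MC is $\mathbf{AEXP_{pol}}$-complete for the fragments $A\bar AB\bar B\bar E$ and $A\bar AE\bar B\bar E$. We extend their theorem to all *layered fragments*. These are obtained by nesting, in a fixed order, finitely many fragments that each omit at least one of $B,E,\bar B,\bar E$. Every HS formula belongs to one of them. For each layered fragment, MC is complete for $k$-$\mathbf{EXPSPACE}$ or for $k$-$\mathbf{AEXP_{pol}}$ (alternating $k$-fold exponential time with polynomially many alternations) for some $k$, and an explicit subword criterion identifies the class. For example, $k$ alternating layers of the two fragments above give a $k$-$\mathbf{AEXP_{pol}}$-complete problem. MC is $\mathbf{EXPSPACE}$-complete for $A\bar ABE\bar B$ and $A\bar ABE\bar E$, and $\mathbf{PSPACE}$-complete for $A\bar A\bar B\bar E$.

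## 1 Introduction

Model checking (MC) decides whether a finite description of a system meets a specification. In an interval temporal logic, specifications speak about stretches of computation rather than single states. The reference logic of this kind is Halpern and Shoham's HS [8]. Its modalities can all be expressed by six of them: $B$ and $E$ shrink the current interval to a prefix or a suffix, $\bar B$ and $\bar E$ extend it to the right or to the left, and $A$ and $\bar A$ move to an adjacent interval.

MC for HS has mostly been studied under *homogeneity*, where a proposition holds on an interval when it holds at all of its states. In that setting the problem is decidable by a non-elementary procedure [10], and it is $\mathbf{EXPSPACE}$-hard already for $BE$ [4]. Bozzelli, Montanari and Peron [5] proved non-elementary lower bounds on the certificates used by a general MC algorithm. Della Monica, Montanari, Puppis and Sala [6] showed that finite satisfiability for $BE$ under homogeneity is $\mathbf{EXPSPACE}$-complete.

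Lomuscio and Michaliszyn [9] introduced the more general labelling of intervals by regular expressions. With this labelling and the state-based semantics, MC is decidable for HS and $\mathbf{PSPACE}$-complete for $A\bar AB\bar B$ and $A\bar AE\bar E$ [2]. Our starting point is the theorem of Bozzelli, Molinari, Montanari and Peron [1] (see also [3]) that it is $\mathbf{AEXP_{pol}}$-complete for $A\bar AB\bar B\bar E$ and $A\bar AE\bar B\bar E$. None of these fragments allows $B$ and $E$ in the same formula.

In this paper we remove that restriction, keeping the semantics of [1]. A *layer* is a proper subset of $\{B,E,\bar B,\bar E\}$. A *layered fragment* fixes a sequence of layers, which the modalities of a formula must follow from the outside inwards. The nesting depth within a layer is unbounded, and $A,\bar A$ are always allowed. We determine the complexity of MC for every layered fragment (Theorem 2). Table 1 lists some instances. Its fourth row is a hierarchy that exhausts HS and has the theorem of [1] as its first level.

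**Table 1.** MC with regular expressions ($m\ge1$; $A$ and $\bar A$ are allowed throughout).

| Layers | Previously known | Complete for |
|---|---|---|
| $\bar B\bar E$ | $\mathbf{PSPACE}$-hard, in $\mathbf{AEXP_{pol}}$ | $\mathbf{PSPACE}$ |
| $B\bar B\bar E$ or $E\bar B\bar E$ | settled in [1] | $\mathbf{AEXP_{pol}}$ |
| $BE$, $BE\bar B$ or $BE\bar E$ | $\mathbf{EXPSPACE}$-hard, decidable | $\mathbf{EXPSPACE}$ |
| $m$ layers, alternately $B\bar B\bar E$ and $E\bar B\bar E$ | decidable; settled for $m=1$ | $m$-$\mathbf{AEXP_{pol}}$ |
| $2m$ layers, alternately $B\bar E$ and $E\bar B$ | decidable | $(m+1)$-$\mathbf{AEXP_{pol}}$ |
| $2m+1$ layers, alternately $B\bar E$ and $E\bar B$ | decidable | $(m+1)$-$\mathbf{EXPSPACE}$ |
| $2m$ layers, alternately $BE$ and $\bar B\bar E$ | decidable | $m$-$\mathbf{EXPSPACE}$ |

Iterating the contraction method of [1] costs one exponential for each switch between $B$ and $E$. The fifth and sixth rows show that this is not optimal. Our upper bounds rest instead on a Ramsey-type lemma, which finds interchangeable factors in every long trace.

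The lower bounds use nested counters in the manner of Stockmeyer [12]. The difficulty is that a formula which extends a trace cannot see where the trace ended. We therefore arrange that extensions can change a counter in one direction only.

Section 2 fixes notation and states the classification. Section 3 proves the small model-trace properties. Sections 4 and 5 establish membership and hardness.

## 2 Preliminaries

For a non-empty word $w$, let $\mathrm{Pref}(w)$ and $\mathrm{Suff}(w)$ be its sets of non-empty proper prefixes and suffixes. A *factor* of $w$ is a contiguous part of it. A *subword* is a subsequence, and we write $u\sqsubseteq w$ if $u$ is a subword of $w$.

Put $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-$\mathbf{EXPSPACE}$ is defined by space $\exp_k(n^{O(1)})$, so $0$-$\mathbf{EXPSPACE}$ is $\mathbf{PSPACE}$. For $k\geq1$, the class $k$-$\mathbf{AEXP_{pol}}$ is defined by alternating time $\exp_k(n^{O(1)})$ with $n^{O(1)}$ alternations.

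All these classes are closed under polynomial-time Turing reductions. For the alternating ones, guess all oracle answers and verify a universally chosen one.

### 2.1 The interval temporal logic HS

A finite *Kripke structure* $\mathcal K$ consists of a set $S$ of states, a transition relation, a labelling of states by sets of proposition letters, and an initial state. A *trace* is a non-empty finite path of $\mathcal K$. HS formulas are given by
$$\varphi::=r\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle X\rangle\varphi,\qquad X\in\{A,\bar A,B,E,\bar B,\bar E\},$$
where $r$ is a regular expression whose letters are propositional formulas. We write $[X]$ for $\neg\langle X\rangle\neg$. Formulas are written out as strings, without sharing of subformulas.

A trace $\rho$ satisfies $r$ if its sequence of labels matches $r$. It satisfies $\langle X\rangle\varphi$ if $\varphi$ holds on some trace $\rho'$ such that:

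- $\rho'\in\mathrm{Pref}(\rho)$ for $X=B$, and $\rho'\in\mathrm{Suff}(\rho)$ for $X=E$;
- $\rho\in\mathrm{Pref}(\rho')$ for $X=\bar B$, and $\rho\in\mathrm{Suff}(\rho')$ for $X=\bar E$;
- $\rho'$ starts in the last state of $\rho$ for $X=A$, and ends in the first state of $\rho$ for $X=\bar A$.

Given $\mathcal K$ and $\varphi$, the MC problem asks whether every trace starting in the initial state satisfies $\varphi$.

The *mirror image* of a formula or statement reverses all traces and regular expressions, and exchanges $B$ with $E$, $\bar B$ with $\bar E$, and $A$ with $\bar A$.

### 2.2 Layered fragments

A *branch* of a formula is the word of modalities read along a path from the root of its syntax tree to a leaf.

**Definition 1 (Layered fragment).** Let $\mathsf F_1,\dots,\mathsf F_m$ be proper subsets of $\{B,E,\bar B,\bar E\}$, and let $\mathcal P=\mathsf F_1^*\cdots\mathsf F_m^*$. The *layered fragment* $\mathrm{HS}[\mathcal P]$ consists of the formulas in which every factor of a branch that contains neither $A$ nor $\bar A$ belongs to $\mathcal P$.

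The language $\mathcal P$ is closed under subwords, and any finitely many of its words are subwords of a single word of $\mathcal P$.

The classification refers to the following finite sets of words. Let $\mathit{Sh}=\{BE,EB\}$ (shrink at both ends), $\mathit{Gr}=\{\bar B\bar E,\bar E\bar B\}$ (grow at both ends), and $X_0=\{\varepsilon\}$. For $k\ge1$ put
$$Y_k=\bar EB\,R_k\ \cup\ \bar BE\,L_k,$$
where

| | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| $R_k$ | $\{\varepsilon\}$ | $\{\bar BE\}$ | $\bar B\,X_{k-1}$ |
| $L_k$ | $\{\varepsilon\}$ | $\{\bar EB\}$ | $\bar E\,X_{k-1}$ |
| $X_k$ | $\mathit{Sh}$ | $\mathit{Sh}\,\mathit{Gr}\,X_1\cup\mathit{Sh}\,Y_2$ | $\mathit{Sh}\,\mathit{Gr}\,X_{k-1}$ |

Mirroring exchanges $R_k$ with $L_k$, and preserves $X_k$ and $Y_k$.

**Theorem 2 (Classification).** *Let $\mathrm{HS}[\mathcal P]$ be a layered fragment, and let $k$ be the largest number such that $\mathcal P\cap X_k\neq\emptyset$.*

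1. *If $\mathcal P\cap Y_{k+1}\ne\emptyset$, then MC for $\mathrm{HS}[\mathcal P]$ is $(k+1)$-$\mathbf{AEXP_{pol}}$-complete.*
2. *Otherwise it is $k$-$\mathbf{EXPSPACE}$-complete.*

*Hardness holds under polynomial-time many-one reductions, and does not need $A$ or $\bar A$.*

The largest $k$ exists. Indeed, for $k\ge2$ a word of $X_k$ splits into $k-1$ factors that each use all four letters, and each such factor must cross a boundary between layers.

Table 1 follows by matching words greedily, starting from the innermost layer:

- In the fourth row, $Y_k$ first fits into $k$ layers and $X_k$ into $k+1$, for $k\geq1$.
- In the next two rows, $Y_k$ first fits into $2k-2$ layers and $X_k$ into $2k-1$, for $k\ge2$.
- In the last row, $X_m$ fits, while every word of $X_{m+1}\cup Y_{m+1}$ has more than $m$ maximal factors over $\{B,E\}$.

We say that a word *contains* a set $U$ if it has a subword in $U$.

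**Lemma 3.** *Let $k\geq1$.*

1. *If $\beta$ contains both $R_k$ and $L_k$, then $BE\beta$ and $EB\beta$ contain $X_k$.*
2. *If $\alpha$ contains both $BR_k$ and $EL_k$, then it contains $X_k\cup Y_k$.*

*Proof.* (1) The case $k=1$ is trivial. For $k=2$, the six interleavings of $\bar BE$ and $\bar EB$ are exactly the words of $\mathit{Gr}\,X_1\cup Y_2$. For $k\geq3$, both $\bar B$ and $\bar E$ occur before the shortest suffix of $\beta$ that contains $X_{k-1}$.

(2) Let $\beta_R$ and $\beta_L$ be the shortest suffixes of $\alpha$ containing $R_k$ and $L_k$. By symmetry, assume $|\beta_R|\le|\beta_L|$. Some $E$ precedes $\beta_L$, and some $B$ precedes $\beta_R$. If this $B$ also precedes $\beta_L$, apply (1) to $\beta_L$. Otherwise it lies in $\beta_L$. Then $k\ge2$, and $\beta_L$ starts with $\bar E$ by minimality. So $\alpha$ contains $\bar EBR_k$. ∎

### 2.3 From traces to words

A *word formula* over an alphabet $\Sigma$ has nondeterministic finite automata over $\Sigma$ as atoms, and uses only the modalities $B,E,\bar B,\bar E$. It is interpreted on $\Sigma^+$, with every non-empty word counting as a trace.

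**Lemma 4.** *MC for $\mathrm{HS}[\mathcal P]$ is polynomial-time Turing reducible to satisfiability of word formulas whose branches lie in $\mathcal P$.*

*Proof.* Take $\Sigma=S$, convert the regular expressions to automata, and let the atom $\mathit{Tr}$ accept the traces of $\mathcal K$. Conjoin $\mathit{Tr}$ to the argument of every $\langle\bar B\rangle$ and $\langle\bar E\rangle$. For formulas without $A,\bar A$, the two semantics now agree on traces.

Consider a subformula $\langle A\rangle\psi$ with no $A$ or $\bar A$ in $\psi$. With $|S|$ queries, compute the set $U$ of states $s$ for which $\mathit{Tr}\wedge sS^*\wedge\psi$ is satisfiable. Replace the subformula by the atom $S^*U$. Treat $\bar A$ symmetrically and repeat. A last query asks for an initial trace violating the resulting formula. ∎

A word $\alpha$ *covers* a word formula $\varphi$ if every branch of $\varphi$ is a subword of $\alpha$. We say that $\varphi$ *avoids* $U$ if it is covered by a word that does not contain $U$. Subformulas of $\varphi$ then avoid $U$ as well. If the branches of $\varphi$ lie in $\mathcal P$ and $\mathcal P\cap U=\emptyset$, then $\varphi$ avoids $U$. We will also use the following observation.

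> (†) Suppose that $\alpha$ covers $\varphi$, and that the modalities above an occurrence of $\psi$ in $\varphi$ have $x$ as a subword. Then $\psi$ is covered by some $\beta$ with $x\beta\sqsubseteq\alpha$. In particular, if $\varphi$ avoids $xU$, then $\psi$ avoids $U$.

To obtain $\beta$, remove from $\alpha$ its shortest prefix that has $x$ as a subword.

## 3 Small model-trace properties

In this section $\varphi$ is a word formula, and $n\geq2$ bounds its size, including its automata and alphabet. A quantity has *level $k$* if it is at most $\exp_k(n^c)$, with $c$ depending only on $k$. For $k\geq1$, a quantity of level $k$ raised to a power of level $k-1$ still has level $k$.

The Boolean transition matrices of the atoms give a morphism $\eta$ from $\Sigma^+$ to a semigroup with at most $Q=2^{n^2}$ elements. The value $\eta(u)$ determines which atoms hold on $u$. It plays the role of the *summary* in [1].

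### 3.1 Residuals and width

The *residual* of $u\in\Sigma^+$ for $\psi$ is $r_\psi(u)=\{v\in\Sigma^*: uv\models\psi\}$. Its mirror image is the *left residual*. For $u,u'\in\Sigma^+$, write $u\equiv_\psi u'$ if $xuv\models\psi\Leftrightarrow xu'v\models\psi$ for all $x,v\in\Sigma^*$. We use three measures:

- $\mu(\psi)$ is the number of classes of the congruence $\equiv_\psi$;
- $\lambda(\psi)\le\mu(\psi)$ is the number of residuals;
- the *width* $s(\psi)$ is the largest number of distinct residuals among the non-empty suffixes of a single word.

Put $T_\psi(u)=\{r_\psi(z):z\in\mathrm{Suff}(u)\}$. The semantics gives
$$\begin{aligned}
r_{\langle\bar B\rangle\psi}(u)&=\{v: v\Sigma^+\cap r_\psi(u)\ne\emptyset\},\\
r_{\langle B\rangle\psi}(u)&=\Sigma^*\text{ if }u\models\langle B\rangle\psi,\text{ and }r_\psi(u)\Sigma^+\text{ otherwise},\\
r_{\langle E\rangle\psi}(u)&=\Sigma^*\{v\in\Sigma^+:v\models\psi\}\ \cup\ \textstyle\bigcup T_\psi(u),\\
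r_{\langle\bar E\rangle\psi}(u)&=\textstyle\bigcup_{x\in\Sigma^+}r_\psi(xu).
\end{aligned}\tag{1}$$
In particular, prepending a word to $u$ can only enlarge $r_{\langle E\rangle\psi}(u)$, and can only shrink $r_{\langle\bar E\rangle\psi}(u)$.

The congruence of $\psi$ refines those of $\neg\psi$, $\langle\bar B\rangle\psi$ and $\langle\bar E\rangle\psi$. Words congruent for two formulas are congruent for their conjunction. Finally,
$$u\equiv_\psi u'\ \text{ and }\ T_\psi(u)=T_\psi(u')\quad\text{imply}\quad u\equiv_{\langle E\rangle\psi}u'.\tag{2}$$
This holds because a suffix of $xuv$ either includes all of $u$, or starts strictly inside $u$, or lies in $v$.

**Lemma 5.** *If all atoms and all $\langle\bar E\rangle$-subformulas of $\varphi$ have width at most $h\ge2$, then $s(\varphi)\le h^n$.*

*Proof.* Negation and $\langle\bar B\rangle$ do not increase the width. Conjunction at most multiplies widths, and $\langle B\rangle$ adds at most one. As $u$ ranges over the suffixes of a word, the sets $T_\psi(u)$ form a chain of subsets of a set with at most $s(\psi)$ elements. So $\langle E\rangle$ also adds at most one. ∎

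The next lemma is a mirrored variant of the prefix-bisimilarity argument of [1].

**Lemma 6.** *If $B$ does not occur in $\varphi$, then the non-empty suffixes of any word fall into at most $(2Q)^{n+1}$ classes of $\equiv_\varphi$.*

*Proof.* Put $\tau_0=\eta$ and $\tau_{d+1}(u)=(\eta(u),\{\tau_d(z):z\in\mathrm{Suff}(u)\})$. Then $\tau_{d+1}$ determines $\tau_d$. By (2) and induction, $\tau_d(u)$ determines the class of $u$ for every subformula in which $E$ is nested at most $d$ deep.

Let $c_d$ be the number of values of $\tau_d$ on the suffixes of a given word. The second components of $\tau_{d+1}$ form a chain. Hence $c_0\le Q$ and $c_{d+1}\le Q(c_d+1)$. ∎

### 3.2 Flat sequences

A *grouping* of a sequence of non-empty words is obtained by choosing a contiguous part, dividing it into non-empty runs, and concatenating the words of each run. A grouping of a grouping is again a grouping.

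**Definition 7 (Flatness).** A sequence of non-empty words is *flat for $\psi$* if $yvy'\equiv_\psi yy'$ whenever $y,y'$ are members and $v$ is a product of members, in any order and with repetitions.

Thus the class of a product of at least two members depends only on its first and last factors. Flatness is inherited by groupings.

**Definition 8 (Spliceability).** A formula $\theta=\langle B\rangle\chi$ is *$C$-spliceable* if the pairs of non-empty words can be coloured with at most $C$ colours so that the following holds. Whenever $(u,v)$ and $(u',v')$ have the same colour and $z$ is a non-empty suffix of $u$, possibly $u$ itself, we have $zv\models\theta\Leftrightarrow zv'\models\theta$. For $\theta=\langle E\rangle\chi$, take the mirror image of this definition.

**Lemma 9.** *Suppose that every $\langle B\rangle$-subformula of $\varphi$ in the scope of an $E$, and every $\langle E\rangle$-subformula in the scope of a $B$, is $C$-spliceable. Then there is $H\le(6C)^{2^{n^{O(1)}}}$ such that every sequence of $H$ non-empty words has a grouping with three members that is flat for $\varphi$.*

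*Proof.* We use Simon's factorization forest theorem [11]. For a morphism into a semigroup with at most $Q$ elements, every word has a factorization tree of height at most $9Q$ in which the children of any node with more than two children have one and the same idempotent image. Hence, for $M\geq2$, every sequence of more than $M^{9Q}$ words has a grouping with $M$ members that share an idempotent image under $\eta$. This grouping is flat for all atoms, and its own groupings have the same image.

We now process the subformulas from the leaves upwards, regrouping when necessary. Boolean connectives, $\langle\bar B\rangle$ and $\langle\bar E\rangle$ preserve flatness. By symmetry, it remains to treat a subformula $\langle E\rangle\psi$.

Given $m\geq 1$, put $K=Q^n$ and $M=C^n((2m)^K+1)+1$. Let $x_1,\dots,x_M$ share an idempotent image and be flat for all subformulas of $\psi$. We find a grouping with $m$ members that is flat for $\langle E\rangle\psi$.

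*Step 1: choosing cuts.* Colour each cut $i\in\{1,\dots,M-1\}$ by the colours of $(x_1\cdots x_i,\ x_{i+1}\cdots x_M)$ for all $\langle B\rangle$-subformulas of $\psi$. Some $(2m)^K+1$ cuts have the same colour. They delimit a grouping $y_1,y_2,\dots$ with $(2m)^K$ members. Let $Z$ be the set of all non-empty suffixes of these members.

We claim that, for $z\in Z$ and a $\langle B\rangle$-subformula $\theta$ of $\psi$,
$$\text{the truth of }\theta\text{ on }zy_ay_1\text{ does not depend on }a.\tag{3}$$
Let $v_a$ be the part of $x_1\cdots x_M$ that begins with $y_a$. Then $v_a=y_at$, where $t$ is a non-empty product of words $x_i$. The word $z$ is a suffix of the left part of one of the chosen cuts. By spliceability, the truth of $\theta$ on $zv_a$ does not depend on $a$.

Flatness of the $x_i$ gives $v_ay_1\equiv_\theta y_ay_1$ and $y_ay_1t\equiv_\theta v_a$. Since $\theta$ remains true when a word is appended, it holds on $zv_a$ exactly when it holds on $zy_ay_1$. This proves (3).

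*Step 2: there are few residuals.* We show by induction that, for a subformula $\chi$ of $\psi$ with $j$ nodes, the residual $r_\chi(zy_ay_1)$ does not depend on $a$, and takes at most $Q^j$ values as $z$ ranges over $Z$.

For atoms, this holds because all $y_a$ have the same image. The Boolean cases are immediate. The case $\langle\bar B\rangle$ follows from (1). The case $\langle B\rangle$ follows from (1) and (3), and adds at most one value.

Let $\chi$ begin with $\langle E\rangle$ or $\langle\bar E\rangle$. Take $u=zy_ay_1$ and $u'=z'y_by_1$ with $z,z'\in Z$. Choose $t\in\Sigma^*$ such that $tz$ is a member of the grouping. By flatness for $\chi$,
$$(z'y_bt)\,u=z'\,y_b\,(tz)\,y_a\,y_1\equiv_\chi u'.$$
Symmetrically, $u$ is congruent to a left extension of $u'$. As $r_\chi$ changes monotonically under left extension, $r_\chi(u)=r_\chi(u')$. So there is only one value in this case.

*Step 3: equalizing contents.* Define the *content* of $y_a$ as
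$$\{r_\psi(zy_1y_1): z\text{ is a non-empty suffix of }y_a\}.$$
By Step 2, all contents are non-empty subsets of one set with at most $K$ elements. The content of a run of members is the union of their contents.

There are $2m$ adjacent runs with the same content $T$. To find them, divide the sequence into $2m$ runs of equal length. If some run has a smaller content than the whole, continue inside that run. This happens at most $K-1$ times. Concatenate the resulting runs in adjacent pairs, obtaining $w_1,\dots,w_m$.

Consider $w=w_avw_b$, where $v$ is a possibly empty product of words $w_i$. Expand it as $y^{(1)}\cdots y^{(p)}$, where each $y^{(i)}$ is one of $y_1,y_2,\dots$. The suffixes of $w$ that start in the last two factors depend only on $w_b$. Every other proper suffix has the form
$$zy^{(i+1)}\cdots y^{(p)}\ \equiv_\psi\ zy^{(i+1)}y_1\,y^{(p)},$$
where $i\le p-2$ and $z$ is a non-empty suffix of $y^{(i)}$. By Step 2, its residual is $\{x:y^{(p)}x\in r\}$, where $r=r_\psi(zy_1y_1)\in T$. Every $r\in T$ arises in this way, already from the second run of $w_a$.

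Hence $T_\psi(w)$ depends only on $w_b$. Since $w\equiv_\psi w_aw_b$, implication (2) shows that $w_1,\dots,w_m$ is flat for $\langle E\rangle\psi$.

*The bound.* We have $2CM\le(2Cm)^{K+n+2}$. There are at most $n$ regroupings, and the last must leave three members. So $(6C)^{(K+n+2)^n}$ members with a common idempotent image suffice. Simon's theorem now gives the stated $H$. ∎

### 3.3 The bounds

**Theorem 10.** *For every $k\ge1$, the following statements and their mirror images hold.*

- **(a)** *If $k\ge2$ and $\varphi$ avoids $L_k$, then $s(\varphi)$ has level $k-1$.*
- **(b)** *If $\varphi$ avoids $EL_k\cup\bar EBR_k$, then $\lambda(\varphi)$ has level $k$.*
- **(c)** *If $\varphi$ avoids $X_k$, then every non-empty word is $\equiv_\varphi$-congruent to one whose length has level $k$. If moreover $k\ge2$, then $s(\langle\bar E\rangle\varphi)$ has level $k$.*

*Proof.* We argue by induction on $k$.

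(a) Let $\langle\bar E\rangle\psi$ be a subformula, and apply (†). If $k=2$, then $B$ does not occur in $\psi$, and Lemma 6 bounds the width of $\langle\bar E\rangle\psi$ at level 1. If $k\geq3$, then $\psi$ avoids $X_{k-1}$, and (c) for $k-1$ bounds this width at level $k-1$. Lemma 5 concludes.

(b) By (†), the argument of every $\langle E\rangle$ avoids $L_k$. Likewise, the argument of every $\langle B\rangle$ in the scope of an $\bar E$ avoids $R_k$. For $k=1$ there are no such arguments, since every word contains $\{\varepsilon\}$, and we put $h=0$. For $k\geq2$, part (a) and its mirror image give a number $h$ of level $k-1$ that bounds the width of the former arguments and the mirrored width of the latter.

We bound $\mu$ on the atoms and on all subformulas of $\langle\bar E\rangle$-formulas, and we bound $\lambda$ on the remaining subformulas. By (1), (2) and the mirror image of (2), each operator turns bounds $a,b\geq2$ for its arguments into a bound of at most
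$$ab,\qquad a+1,\qquad\text{or}\qquad a(a+1)^h\le a^{2h+1}.$$
Thus $\lambda(\varphi)\le Q^{n(2h+1)^n}$, which has level $k$.

(c) If $k=1$, then $\varphi$ omits $B$ or $E$, say $B$. By Lemma 6, a word longer than $(2Q)^{n+1}$ has two congruent suffixes. Replace the longer by the shorter, and repeat.

Let $k\ge2$. We check the hypothesis of Lemma 9 with $C$ of level $k$. Let $\theta=\langle B\rangle\chi$ lie in the scope of an $E$; the other case is symmetric. By (†) and Lemma 3(1), $\chi$ avoids $L_k$ or $R_k$. So does $\theta$, since no word of these sets starts with $B$.

- Suppose that $\theta$ avoids $L_k$. It then avoids $EL_k\cup\bar EBR_k$, because every word of that set contains $L_k$. Colour $(u,v)$ by the set of pairs $(r_\theta(z),\text{ truth value of }\theta\text{ on }zv)$, where $z$ ranges over the non-empty suffixes of $u$. If $(u',v')$ has the same colour, then each such $z$ has the residual of some suffix $z'$ of $u'$ with $zv\models\theta\Leftrightarrow z'v'\models\theta$. The latter is equivalent to $zv'\models\theta$, as required. There are at most $(2\lambda(\theta)+1)^{s(\theta)}$ colours, a number of level $k$ by (a) and (b).
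- Suppose that $\theta$ avoids $R_k$. Colour $(u,v)$ by the left residual of $v$. By the mirror image of (b), the number of colours has level $k$.

Lemma 9 now gives $H$ of level $k$. A word of length at least $H$ has a factor $y_1y_2y_3\equiv_\varphi y_1y_3$ with $y_2$ non-empty, so it can be shortened.

Finally, take $H+1$ non-empty suffixes of a word, and apply Lemma 9 to the $H$ factors between their starting positions. Two of the suffixes are then $u=y_2y_3t$ and $y_1u$, where $(y_1,y_2,y_3)$ is flat. Since $y_2y_1u\equiv_\varphi u$, monotonicity under left extension shows that they have the same residual for $\langle\bar E\rangle\varphi$. So $s(\langle\bar E\rangle\varphi)\le H$. ∎

## 4 Membership results

**Theorem 11.** *Let $\mathrm{HS}[\mathcal P]$ be a layered fragment and let $k\geq1$.*

1. *If $\mathcal P\cap X_k=\emptyset$, then MC for $\mathrm{HS}[\mathcal P]$ is in $k$-$\mathbf{AEXP_{pol}}$.*
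2. *If $\mathcal P\cap(X_k\cup Y_k)=\emptyset$, then it is in $(k-1)$-$\mathbf{EXPSPACE}$.*

*Proof.* By Lemma 4, it suffices to decide satisfiability of a word formula $\varphi$ whose branches lie in $\mathcal P$.

(1) Let $\ell$ be the length bound of Theorem 10(c). It applies to all subformulas of $\varphi$. The machine guesses a word of length at most $\ell$ and evaluates $\varphi$ on it from the root downwards:

- a negation exchanges the existential and universal modes, and acceptance with rejection;
- a conjunction chooses a conjunct universally;
- $\langle B\rangle$ and $\langle E\rangle$ guess a proper prefix or suffix;
- $\langle\bar B\rangle\psi$ and $\langle\bar E\rangle\psi$ guess a non-empty word of length at most $\ell$ to append or prepend;
- an atom is evaluated directly.

The restriction on extensions is harmless, because any added word can be replaced by a $\equiv_\psi$-congruent one. The current word never has more than $(n+1)\ell$ letters, and there are $O(n)$ alternations.

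(2) By Lemma 3(2), no word of $\mathcal P$ contains both $EL_k$ and $BR_k$. Any two words of $\mathcal P$ are subwords of a third, so $\mathcal P$ is disjoint from one of these sets. By symmetry, assume it is $EL_k$. Then $\varphi$ avoids $EL_k\cup\bar EBR_k$.

We make the proof of Theorem 10(b) effective, with the same $h$. Where that proof bounds $\mu$, we build a recognizing semigroup generated by the letters, with its multiplication table and accepting set. Where it bounds $\lambda$, we build a minimal deterministic automaton. A semigroup is converted into an automaton when needed.

Conjunction is a product construction. Negation and $\langle\bar B\rangle$ change only the accepting set, and so does $\langle\bar E\rangle$ on a semigroup. On an automaton, $\langle B\rangle$ redirects the transitions leaving accepting states to a new sink, which becomes the only accepting state.

For $\langle E\rangle\psi$, the states are the sets $T_\psi(u)$, together with an initial state. In the semigroup case, the elements pair the old image of $u$ with $T_\psi(u)$. These sets have at most $h$ elements, and each residual is named by the first state or element that has it. Transitions and products are computed from
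$$T_\psi(uv)=\big\{\{x:vx\in r\}:r\in T_\psi(u)\big\}\cup\{r_\psi(v)\}\cup T_\psi(v).$$
The construction for $\langle B\rangle$ on a semigroup is the mirror image.

All tables have size of level $k$, by the estimates in the proof of Theorem 10(b). Each construction needs only table lookups, reachability tests and equivalence tests for states. It therefore runs in space polynomial in $n$, $h$ and the logarithm of the table sizes, which has level $k-1$.

We do not store the tables, but recompute an entry whenever it is read. The recursion has depth $O(n)$, so the total space still has level $k-1$. A last reachability test decides satisfiability. ∎

## 5 Hardness results

We use Kripke structures whose states are the letters of an alphabet $\Sigma$. Every transition is present, each state has its own proposition letter, and the initial state is $\#$. The traces are thus all words of $\Sigma^+$.

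For $\alpha=\alpha_1\cdots\alpha_p$, an *$\alpha$-formula* is a formula whose branches lie in $\alpha_1^*\cdots\alpha_p^*$. If $\alpha\in\mathcal P$, every $\alpha$-formula belongs to $\mathrm{HS}[\mathcal P]$.

The constructions depend on a parameter $n$, given in unary. For fixed $\alpha$, all formulas below are required to be computable in polynomial time from $n$, the alphabets, and their displayed arguments. A *regular condition* is such a formula without modalities.

### 5.1 Row schemes and lookup schemes

A *format* of length $N$ is a list of *tags* $t_0,\dots,t_N$, which are words over an alphabet $\Gamma$. Let $\Delta$ be a set of *digits*, disjoint from $\Gamma$, and put $\Lambda=\Gamma\cup\Delta$. A *row* is a word $t_0d_0t_1\cdots d_{N-1}t_N$ with all $d_i\in\Delta$. We call $i$ the *index* of $d_i$. Regular expressions over digit strings lift to rows by skipping tag letters.

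Some letters outside $\Lambda$ are *reserved*. The remaining letters of $\Sigma$ form the set $\mathit{Sep}$ of *separators*. A word is *valid* if it has no reserved letter, begins and ends with a separator, and all its maximal factors in $\Lambda^+$ are rows.

A *frame* is a regular expression $F$ whose words begin and end with a separator, and none of whose words is a proper factor of another. Frames control extensions in the following way.

> (‡) If $ufv=u'f'v'$, where $f,f'\in F$ and $u',v'$ contain no separator, then $u=u'$, $f=f'$ and $v=v'$.

Indeed, the first and last letters of $f$ must lie within $f'$.

**Definition 12 (Row scheme).** A *row scheme* of length $N$ for $\alpha$ consists of a format of length $N$ and a set of reserved letters, together with the following $\alpha$-formulas for every choice of digits and separators.

- The formula $\mathsf{valid}$ holds exactly on the valid words.
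- For a frame $F$ and $\theta\subseteq\Delta^2$, the formula $\mathsf{match}(F,\theta)$ holds on a valid word exactly when, in every factor $xfy$ with $x,y$ rows and $f\in F$, the digits of equal index in $x$ and $y$ are related by $\theta$.

The mirror image of a row scheme for $\alpha$ is a row scheme for the mirror image of $\alpha$.

The *basic scheme*, for $\alpha=\varepsilon$, has length $n$ and empty tags. Its validity is a regular condition. Its formula $\mathsf{match}(F,\theta)$ forbids the factors $d\,\Delta^{n-1-i}F\Delta^i\,d'$ with $0\le i<n$ and $(d,d')\notin\theta$.

A row of length $N$ over the digits $\{0,1\}^2$ is called a *counter*. It encodes two numbers $i_1,i_2<2^N$, least significant bits first, and is written $\ulcorner i_1,i_2\urcorner$. We write $\Lambda_0$ for the alphabet of counters.

**Definition 13 (Lookup scheme).** A *lookup scheme* of length $2^N$ for $\gamma$ has a format of length $N$ for counters, a format of length $2^N$ for rows, and reserved letters including $\circ$ and $\vdash$. No letter of $\Lambda_0$ is a separator. A *query* is a word $\circ\ulcorner i_1,i_2\urcorner{\vdash}$. For every choice of digits and separators, every frame $F$, and $\tau\in\{1,2\}$, the scheme supplies the following formulas.

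- A $\gamma$-formula $\mathsf{query}$. On $\circ x{\vdash}w$, with $x\in\Lambda_0^+$ and $w$ valid, it holds iff $x$ is a counter.
- A $\gamma$-formula $\mathsf{at}_\tau(F)$. On $\circ\ulcorner i_1,i_2\urcorner{\vdash}fy$, where $f\in F$ is valid and $y$ is a prefix of a row ending with the digit of index $j$, it holds iff $j=i_\tau$.
- An $\bar EB\gamma$-formula $\mathsf{first}(F)$. On $\sigma xw\in F$, with $\sigma\in\mathit{Sep}$, $x\in\Lambda^+$ and $w$ valid, it holds iff $x$ is a row.

Given a lookup scheme, define
$$\begin{aligned}
\forall_F\,\psi&=[\bar E]\big((\circ\Lambda_0^+{\vdash}F)\wedge\mathsf{query}\to\psi\big),\\
\mathsf{dig}_\tau(F,d)&=\langle B\rangle\big((\circ\Lambda_0^+{\vdash}F\Lambda^*d)\wedge\mathsf{at}_\tau(F)\big).
\end{aligned}$$
By (‡), $\forall_F\,\psi$ holds on a valid word $w\in F$ iff $\psi$ holds on $qw$ for all queries $q$. Suppose that a valid word $w$ begins with a word of $F$ followed by a row. Then $\mathsf{dig}_\tau(F,d)$ holds on $\circ\ulcorner i_1,i_2\urcorner{\vdash}w$ iff that row has the digit $d$ at index $i_\tau$.

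### 5.2 Constructing the schemes

**Lemma 14.** *A row scheme of length $N$ for $\alpha$ yields a row scheme of length $2^N$ for each word of $\mathit{Sh}\,\mathit{Gr}\,\alpha$, and a lookup scheme of length $2^N$ for $\bar B\alpha$. The basic scheme also yields a row scheme of length $2^n$ for each word of $\mathit{Sh}$, and a lookup scheme of length $2^n$ for $\varepsilon$.*

*Proof.* Use the given scheme for counters, and call its formulas $\mathsf{valid}_0$ and $\mathsf{match}_0$. Take fresh tag letters $\mathtt a,\mathtt b$, and add fresh letters $\circ,\vdash,\dashv$ to the reserved ones. For the given scheme, these five letters and the new digits are separators.

The new rows are
$$\prod_{i=0}^{2^N-1}\mathtt a\,\ulcorner i,\ (i+1)\bmod 2^N\urcorner\,\mathtt b\,d_i .$$
Each factor of this product is a *cell*. Put $\mathit{Cell}=\mathtt a\Lambda_0^+\mathtt b\Delta$.

*Validity.* Let $\mathsf{chain}$ be the conjunction of $\mathsf{valid}_0$ and three conditions:

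- every counter between $\mathtt a$ and $\mathtt b$ has the form $\ulcorner i,(i+1)\bmod2^N\urcorner$;
- no counter whose second number is $0$ is followed by $\mathtt b\Delta\mathtt a$;
- if two counters are separated by $\mathtt b\Delta\mathtt a$, the second number of the left one is the first number of the right one.

The first two are regular conditions, and the third is an instance of $\mathsf{match}_0$. So $\mathsf{chain}$ is an $\alpha$-formula. It forces adjacent cells to have consecutive indices, without wrapping around.

The formula $\mathsf{valid}$ adds regular conditions to $\mathsf{chain}$. They say that there is no reserved letter, that both ends are separators, and that each maximal factor in $\Lambda^+$ lies in $\mathit{Cell}^+$, starts at index $0$ and ends at index $2^N-1$.

*Comparing indices.* For $\tau\in\{1,2\}$, let $\mathsf{link}^{\le}_\tau$ be the conjunction of $\mathsf{chain}$ and three instances of $\mathsf{match}_0$, which say:

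- counters separated by ${\vdash}\mathtt a$ are equal;
- counters separated by $\mathtt b\Delta{\dashv}$ are equal;
- if two counters are separated by ${\vdash}(\Sigma\setminus\{\vdash,\dashv\})^*{\dashv}$, the $\tau$-th number of the left one is the first number of the right one.

Define $\mathsf{link}^<_\tau$ in the same way, except that the last item uses the second number of the right counter, which a regular condition requires to be non-zero. For ${\sim}\in\{\le,<\}$, put
$$\mathsf{cmp}^\sim=\langle\bar B\rangle\langle\bar E\rangle\big((\circ\Lambda_0^+{\vdash}\,\mathit{Cell}^+F\,\mathit{Cell}^+{\dashv}\Lambda_0^+\circ)\wedge\mathsf{link}_1^\sim\big).$$

Let $xfy$ be a factor of a valid word, with $x,y\in\mathit{Cell}^+$ and $f\in F$. Let $i$ be the first index in $x$ and $j$ the last index in $y$. By (‡), an extension matching the displayed expression has the form
$$\circ\,c\,{\vdash}\,x'x\,f\,yy'\,{\dashv}\,c'\circ\qquad\text{with }x',y'\in\mathit{Cell}^*.$$
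By $\mathsf{chain}$, the first index $i'$ of $x'x$ is at most $i$, and the last index $j'$ of $yy'$ is at least $j$. All such values of $i'$ and $j'$ can be realized.

The first two items make $c$ and $c'$ copies of the counters of these two cells. The last item then says $i'=j'$ in the case of $\le$, and $i'=j'+1$ in the case of $<$. Therefore $\mathsf{cmp}^\sim$ holds on $xfy$ iff $j\sim i$.

*Matching.* Define
$$\mathsf{match}(F,\theta)=[B][E]\Big((\mathit{Cell}^+F\,\mathit{Cell}^+)\wedge\mathsf{cmp}^{\le}\wedge\neg\mathsf{cmp}^{<}\ \to\bigvee_{(d,d')\in\theta}\mathtt a\Lambda_0^+\mathtt b\,d\,\Sigma^*d'\Big).$$
A valid word has separators at both ends, so $[B][E]$ reaches every factor $xfy$ as above. The order of $B,E$ is immaterial, as is the order of $\bar B,\bar E$. This gives the row schemes.

*Lookup.* Take $\mathsf{query}=\mathsf{valid}_0$, $\mathsf{first}(F)=\mathsf{valid}$ and $\mathsf{at}_\tau(F)=\mathsf{up}^\le\wedge\neg\mathsf{up}^<$, where
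$$\mathsf{up}^\sim=\langle\bar B\rangle\big((\circ\Lambda_0^+{\vdash}F\,\mathit{Cell}^+{\dashv}\Lambda_0^+\circ)\wedge\mathsf{link}^\sim_\tau\big).$$
Here ${\vdash}\mathtt a$ does not occur, and the left counter is the given query. The same argument shows that $\mathsf{up}^\sim$ holds iff $j\sim i_\tau$.

*The basic scheme.* In this case the bits to be compared lie at fixed distances from the two ends of the word. Their equality is a regular condition, which replaces $\mathsf{cmp}^\le\wedge\neg\mathsf{cmp}^<$ and $\mathsf{up}^\le\wedge\neg\mathsf{up}^<$. ∎

The next construction has no $B$ available to verify a chain of counters. Instead, it reads the index of a position from the classical ruler sequence $0,1,0,2,0,1,0,3,\dots$ that precedes it.

**Lemma 15.** *There is a lookup scheme of length $2^{2^n}$ for $\bar BE$.*

*Proof.* Let $N=2^n$. The *record* of a sequence of numbers is the subsequence of those entries that are not followed, anywhere later, by a strictly larger one. Appending $l$ to the sequence deletes the entries smaller than $l$ from the record, and then appends $l$. So the record increases strictly in the lexicographic order, in which a proper prefix counts as smaller.

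For $i<2^N$, let $D(i)$ list the positions of the 1-bits of $i$ in decreasing order. The lexicographic order of these lists is the order of the numbers. For $i>0$, let $\nu(i)$ be the position of the lowest 1-bit of $i$. By induction, the record of $\nu(1),\dots,\nu(i)$ is $D(i)$.

*Formats.* Write $\mathrm{bin}(l)$ for the $n$-bit notation of $l<N$. The rows are
$$d_0\prod_{i=1}^{2^N-1}\mathtt c\,\mathrm{bin}(\nu(i))\,d_i .$$
Put $\mathit{Cell}=\mathtt c\{0,1\}^n\Delta$, and call $l$ the *weight* of the cell $\mathtt c\,\mathrm{bin}(l)\,d$.

Counters use a separate alphabet of reserved letters. In a counter, the digit of index $l$ is preceded by a marker and a copy of $\mathrm{bin}(l)$. An error in this numbering is witnessed by at most three bits at fixed offsets in one tag or two adjacent tags. So $\mathsf{query}$ is a regular condition, which is correct whatever follows the query.

*The formula $\mathsf{at}_\tau(F)$.* On words ending in ${\dashv}\,\mathrm{bin}(l)$, we use three regular conditions, obtained by comparing bits at the two ends.

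- $\mathsf{eq}$: the word has no separator and begins with a cell of weight $l$.
- $\mathsf{gt}$: the word has no separator and begins with a cell of weight greater than $l$.
- $\mathsf{bit}$: the word begins with the counter tag of index $l$, followed by a digit whose $\tau$-th bit is 1.

Put $\mathsf{rec}=\mathsf{eq}\wedge\neg\langle E\rangle\mathsf{gt}$, and
$$\begin{aligned}
\mathsf{same}=[\bar B]\Big(&(\Sigma\setminus\{\dashv\})^*{\dashv}\{0,1\}^n\ \to\\
&(\langle E\rangle\mathsf{bit}\leftrightarrow\langle E\rangle\mathsf{rec})\wedge\neg\langle E\rangle(\mathsf{rec}\wedge\langle E\rangle\mathsf{rec})\Big).
\end{aligned}$$
Consider a word that begins with its only query and ends with its only $\dashv$, and look at the record of the weights after its last separator. On this word, $\mathsf{same}$ says that each $l$ occurs once in the record if it occurs in $D(i_\tau)$, and does not occur otherwise. So it says that the record is $D(i_\tau)$.

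With reserved letters $\dashv$ and $\bullet$, define
$$\begin{aligned}
\mathsf{at}_\tau(F)={}&\langle\bar B\rangle\big((\circ\Lambda_0^+{\vdash}F\Delta\,\mathit{Cell}^*\bullet\mathit{Cell}^*{\dashv})\wedge\mathsf{same}\big)\\
&\wedge\neg\langle\bar B\rangle\big((\circ\Lambda_0^+{\vdash}F\Delta\,\mathit{Cell}^*\bullet\mathit{Cell}^+{\dashv})\wedge\mathsf{same}\big).
\end{aligned}$$
Evaluate it on $qfy$, where $q$ is a query, $f\in F$ is valid, and $y$ is *any* word of $\Delta\,\mathit{Cell}^*$. By (‡), it says that the record $D(i_\tau)$ can be reached by appending cells to $y$, but not by appending at least one cell. Records increase strictly, so this holds iff the record of $y$ is $D(i_\tau)$. For a prefix of a row ending at index $j$, this means $j=i_\tau$.

*The formula $\mathsf{first}(F)$.* On $\sigma xw$ we require three things.

1. The word $x$ lies in $\Delta\,\mathit{Cell}^*$. This is a regular condition.
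2. Every factor in $\mathit{Cell}\,\mathit{Cell}^+$ with equal first and last weights has a proper suffix in $\mathit{Cell}^+$ whose first weight exceeds its last. This has the form $[B][E](\xi\to\langle E\rangle\xi')$ with regular conditions $\xi,\xi'$.
3. The formula $\forall_F\bigvee_{d\in\Delta}\mathsf{dig}_1(\mathit{Sep},d)$ holds. Given (1), it says that every $D(i)$ is the record of a prefix of $x$.

The conjunction is an $\bar EB\bar BE$-formula. It holds when $x$ is a row, since in the ruler sequence any two equal entries are separated by a larger one.

Conversely, by (2) the record of each prefix of $x$ is strictly decreasing, so it is some $D(i)$. These records increase strictly from cell to cell, and by (3) all of them occur. Thus $x$ has $2^N-1$ cells, and the record after the $i$-th cell is $D(i)$. The weight of that cell is the last entry of $D(i)$, which is $\nu(i)$. So $x$ is a row. ∎

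**Lemma 16.** *A lookup scheme for $\gamma$ yields a row scheme of the same length for each word of $\mathit{Sh}\,\bar EB\gamma$.*

*Proof.* The statement "every factor satisfies $\psi$" is expressed by $\psi\wedge[B]\psi\wedge[E]\psi\wedge[B][E]\psi$, and equally with $[E][B]$ in the last conjunct.

Let $P$ be the frame $\mathit{Sep}\,\Lambda^+\mathit{Sep}$. The formula $\mathsf{valid}$ says that there is no reserved letter, that both ends are separators, and that every factor in $P$ satisfies $\mathsf{first}(P)$.

If $F$ is a frame, then so are $F'=\mathit{Sep}\,\Lambda^+F$ and $F''=F'\Lambda^+\mathit{Sep}$. Indeed, if one word of either language is a factor of another, their $F$-parts are nested and hence coincide. The adjacent $\Lambda^+$-parts and separators then coincide too.

The formula $\mathsf{match}(F,\theta)$ says that every factor in $F''$ satisfies
$$\forall_{F''}\bigvee_{(d,d')\in\theta}\big(\mathsf{dig}_1(\mathit{Sep},d)\wedge\mathsf{dig}_1(F',d')\big).$$
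Such a factor of a valid word is itself valid, so this formula compares its first and last rows at every index. ∎

**Proposition 17.** *For $k\geq0$, every word of $X_k$ has a row scheme of length $\exp_k(n)$. For $k\geq1$, every word of $R_k$ has a lookup scheme of length $\exp_k(n)$.*

*Proof.* The basic scheme covers $X_0$, and the last part of Lemma 14 covers $X_1$ and $R_1$. Lemma 15 covers $R_2$. Lemma 16 and mirroring then cover $\mathit{Sh}\,Y_2$. All other cases follow by induction from Lemma 14. For fixed $k$, only a constant number of polynomial-time constructions are composed. ∎

### 5.3 The reductions

**Theorem 18.** *MC for $\alpha$-formulas is $k$-$\mathbf{EXPSPACE}$-hard if $\alpha\in X_k$ with $k\geq0$. It is $k$-$\mathbf{AEXP_{pol}}$-hard if $\alpha\in Y_k$ with $k\geq1$.*

*Proof.* Given a machine and an input, we build an $\alpha$-formula $\varphi$ that is satisfiable iff the machine accepts, and whose models all begin and end with the separator $\#$. MC for $\neg\varphi$ then succeeds iff the machine rejects. This suffices because the classes are closed under complement. We use the standard encoding of computations of one-tape machines by domino tilings (see [7]), with a polynomial number of domino types as digits.

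*Space.* Let $\alpha\in X_k$. Choose $n$, polynomial in the input length, so that $\exp_k(n)$ exceeds the space used. Acceptance amounts to the existence of a tiling of width $\exp_k(n)$ and arbitrary height.

Using the row scheme of Proposition 17, write the lines of the tiling as a word $\#y_1\#\cdots\#y_p\#$. This shape and the horizontal, boundary, initial and final constraints are regular conditions. Conjoin them with $\mathsf{valid}$ and $\mathsf{match}(\#,V)$, where $V$ is the vertical matching relation.

*Alternating time.* By mirroring, assume $\alpha=\bar EB\gamma$ with $\gamma\in R_k$. We may assume that the machine runs through exactly $p$ phases, where $p$ is polynomial in the input length. The phases are alternately existential and universal, beginning with an existential one.

Choose an even $n$, polynomial in the input length, such that $2^{N/2}$ exceeds the running time and the input length, where $N=\exp_{k-1}(n)$. Take the lookup scheme of length $2^N$ for $\gamma$. Regard a row as a square grid of side $2^{N/2}$, in which the even and odd bits of an index give the two coordinates.

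Grid $y_a$ encodes a complete run of phase $a$, padded by repeating its last configuration. It starts from the last configuration of $y_{a-1}$, or from the initial configuration if $a=1$. In the domino encoding, this is a conjunction of constraints of the following form:

> for all $(i_1,i_2)\in J$, the digit of index $i_1$ in $y_a$ and the digit of index $i_2$ in $y_{a-e}$ are related by $\theta$.

Here $e\in\{0,1\}$. The relation $J$ describes horizontal or vertical neighbours, positions on a border or in a corner, or positions of the first and last lines in the same column. Each such $J$ is a fixed regular property of the digit string of $\ulcorner i_1,i_2\urcorner$. It is therefore expressed by a regular condition $\xi_J$ on the query.

Let $P_a=\#(\Lambda^+\#)^a$, which is a frame. On $\#y_a\#\cdots\#y_1\#$, the constraint above is expressed by the $\bar EB\gamma$-formula
$$\forall_{P_a}\Big(\xi_J\to\bigvee_{(d,d')\in\theta}\big(\mathsf{dig}_1(P_0,d)\wedge\mathsf{dig}_2(P_e,d')\big)\Big).$$
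Let $g_a$ be the conjunction of $P_a$, $\mathsf{first}(P_a)$ and the constraints of phase $a$. If $w\in P_{a-1}$ encodes the earlier phases, its left extensions satisfying $g_a$ are exactly the words $\#y_aw$ in which $y_a$ encodes a legal next phase.

Let the regular condition $\mathsf{acc}$ say that the leftmost row shows an accepting state. Then
$$\varphi=\#\wedge\langle\bar E\rangle\Big(g_1\wedge[\bar E]\big(g_2\to\langle\bar E\rangle(g_3\wedge\cdots\mathsf{acc}\cdots)\big)\Big),$$
with $p$ guarded modalities, is an $\alpha$-formula of polynomial size. It holds on the one-letter word $\#$ iff the machine accepts, and it holds on no other word. ∎

*Proof of Theorem 2.* By the choice of $k$, we have $\mathcal P\cap X_{k+1}=\emptyset$. Theorem 11, applied with $k+1$, gives both upper bounds. Theorem 18, applied to a word of $\mathcal P\cap Y_{k+1}$ in the first case and of $\mathcal P\cap X_k$ in the second, gives the matching lower bounds. ∎

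## 6 Conclusions and future work

We have determined the complexity of state-based MC with regular expressions for every layered fragment of HS. The theorem of [1] is one step of an infinite hierarchy in which alternating time and space classes interleave. In particular, MC for full HS with regular expressions is not elementary. From the second level on, each further exponential of space requires a further round of modalities that shrinks an interval at both ends and then extends it at both ends.

The upper bounds also hold under homogeneity, since a homogeneous proposition $p$ is the regular expression $p\cdot p^*$. Our lower bounds use regular expressions, and we do not claim them for that setting. Two further cases are not covered by Theorem 2: fragments that bound the nesting depth within a layer, and formulas with shared subformulas, to which the count in Lemma 5 does not apply.
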